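\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Partially Observable Minimum-Age Scheduling:\\ The Price of Hidden Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much freshness is lost when a scheduler cannot see the ages of its sensors. An access point queries one of $N\ge2$ sensors per slot, learns the age of information (AoI) of that sensor only, and is charged that age. The benchmark is the long-run average age $G$ of a genie that always queries the freshest sensor. We give one randomized policy, with no model and no tuning, whose expected average age is at most $G+\sqrt2(N-1)\sqrt G+40N^2$ on all age sequences that are fixed in advance and for which $G$ exists. The sensors may be correlated, delayed, nonstationary and arbitrarily stale. We prove that the minimax excess over the genie is $\Theta(N\sqrt G+N^2)$ for all $N\ge 2$ and $G\ge1$, and that the constant $\sqrt2$ is exact as $G/N^2\to\infty$. For the independent Bernoulli sensing model of Shao, Cao, Liew and Chen, with untruncated ages, we solve the partially observable decision problem to second order. Whenever the mean sensor age is $o(G^{3/2})$, the optimum is $G+(\pi/\sqrt8+o(1))(N-1)\sqrt G$, and an explicit policy attains it. For identical sensors with success probability $q$ and $N^3q\to0$, the greedy policy is worse than optimal by a factor of at least $(0.418-o(1))N$.
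\end{abstract}

\section{Introduction}
A monitoring system is useful only if its data are recent. The \emph{age of information} (AoI), the time since the newest available packet was generated, makes this requirement quantitative \cite{Kaul,Survey}. Most age-aware schedulers assume that the ages are visible. When the age of a sensor can be learned only by querying it, the scheduler must also pay for finding out where the fresh data are.

\subsection{Minimum-age Scheduling with Hidden Ages}
Shao, Cao, Liew and Chen \cite{Shao} introduced the following problem. An access point (AP) monitors one object through $N$ sensors. In every slot it samples one sensor, receives the reading stored there, and incurs the age of that reading. The other ages stay hidden. The goal is to minimize the average sampled age. In their model each sensor is refreshed by independent Bernoulli trials. They also point out that the question arises whenever collectors hold copies of a state under varying delays and reliabilities.

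A genie that sees all ages would sample the freshest sensor in each slot. Let $G$ be its average age. This paper asks: \emph{how close to $G$ can the AP come, and what must it know about the sensors to get there?}

The difficulty is that every sample is charged. A stale sensor may have just been refreshed, but checking costs its full age if it has not. That age can be arbitrarily larger than $G$. It is therefore unclear whether any guarantee in terms of $G$ and $N$ alone is possible.

\subsection{Related Work}
\textbf{Minimum-age scheduling} -- The closest work is \cite{Shao}. It evaluates a relaxed version of the greedy policy, finds numerically that the two policies perform alike, and gives a lower bound for all policies. It does not determine the optimum or the distance of greedy from it. Scheduling of separate streams has been studied with visible ages \cite{Kadota} and with partially observed ages \cite{LiuChen}. Sensors with common observations are considered in \cite{Kalor}, adversarial channels in \cite{Banerjee}, and time-varying age costs in \cite{Tripathi}. Those works charge the age at the receiver, so a stale sample only wastes a slot. Here, as in \cite{Shao}, the sample itself is charged.

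\textbf{Restless bandits} -- With Bernoulli sensing, the problem is a restless bandit \cite{Whittle} with partially observable arms. Guha, Munagala and Shi \cite{Guha} give constant-factor approximations for reward maximization with two-state arms and with a class of monotone arms. Liu \cite{KLiu} develops index policies for multi-state arms. These methods require the transition laws and do not bound the sampled age in terms of $G$.

\textbf{Dynamic regret} -- Comparison with the best arm of each round is standard in nonstationary bandits. It has been studied for Brownian arms \cite{Slivkins}, variation budgets \cite{Besbes} and slowly varying arms \cite{Krish}, all with bounded rewards. Resting an arm for a time that grows with its apparent disadvantage is an idea from this literature \cite{Slivkins,Krish}. Ages, however, are unbounded and can fall by any amount in one slot. Our model-free bound depends on the \emph{smallest} age only.

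\textbf{Inspection and online algorithms} -- We use several other known ideas. The square-root balance between checking cost and detection delay comes from inspection theory \cite{Barlow,Keller}. Polling at intervals proportional to age is a classical caching heuristic \cite{Cate}. Random shifts of a schedule are used in online bidding \cite{Chrobak}, and tuning a parameter from one's own past loss is the self-confident method of \cite{Auer}.

\subsection{Contributions}
Our results are for untruncated ages and $N\ge2$.
\begin{enumerate}
\item We introduce the \emph{clock policy}, which knows only $N$. On every age pattern that is fixed in advance and has genie age $G$, its expected average age is at most $G+\sqrt2(N-1)\sqrt G+40N^2$. A bound of the same order holds on every sample path, at every horizon divisible by $N$ (Theorem~\ref{thm:clock}).
\item No policy has a better worst-case order for any $N$ and $G$, or a better leading constant as $G/N^2\to\infty$, even if it is told $G$ (Theorem~\ref{thm:minimax}).
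\item For Bernoulli sensing with mean sensor age $o(G^{3/2})$, the optimal excess over the genie is $(\pi/\sqrt8+o(1))(N-1)\sqrt G$ (Theorem~\ref{thm:second}). In this regime the excess does not depend on how the sensing rate is divided among the sensors, and the model-free policy is within a factor $4/\pi+o(1)$ of it.
\item For Bernoulli networks with $G\ge4$, we give a necessary and sufficient condition for the optimum to be asymptotic to $G$ (Theorem~\ref{thm:criterion} and Corollary~\ref{cor:free}). We also show that greedy can lose a factor linear in $N$ (Proposition~\ref{prop:greedy}).
\end{enumerate}

The main idea is an accounting of timestamps. A sensor that trails the best known timestamp by $d$ can become the freshest only by advancing its own timestamp by more than $d$. A timestamp advances by at most $T$ in $T$ slots. Hence the sensors that are expensive to check can surprise the AP only rarely.

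\section{System Model}
\subsection{Age of Information of the Sensors}
Slots are indexed by $t=1,2,\ldots$ Let $a_n^t$ be the age that sensor $n$ would deliver if sampled in slot $t$.

\begin{defi}[age pattern]
An age pattern $\bm a$ is an array of positive integers with $a_n^1=1$ and $a_n^{t+1}\le a_n^t+1$. Equivalently, each timestamp $u_n^t=t-a_n^t$ is a nondecreasing integer sequence with $0\le u_n^t\le t-1$.
\end{defi}

Thus the sensors start with a common reading and never replace a reading by an older one. Write
\[
g^t=\min_n a_n^t,\qquad G_T=\frac1T\sum_{t=1}^T g^t .
\]
If $G_T$ has a finite limit, we call the limit the \emph{genie age} $G(\bm a)$. The \emph{excess} of sensor $n$ in slot $t$ is $a_n^t-g^t$.

\begin{defi}[Bernoulli sensing \cite{Shao}]
Independently over sensors and slots, sensor $n$ is refreshed to age $1$ with probability $q_n\in(0,1)$. With probability $p_n=1-q_n$ its age increases by one.
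\end{defi}

\subsection{Sampling Policy of the AP}
A policy $\mu$ chooses the sensor $n^t$ from its earlier observations and private randomness, and then observes $a_{n^t}^t$. The pattern is fixed in advance, or is drawn independently of this randomness. Define
\[
J_T=\frac1T\sum_{t=1}^T a_{n^t}^t,\qquad J(\mu)=\limsup_{T\to\infty}\E J_T .
\]
We write $J(\mu,\bm a)$ for a fixed pattern. For Bernoulli sensing with known parameters, $J^*=\inf_\mu J(\mu)$ is the optimum sought in \cite{Shao}.

\begin{defi}[price of hidden ages]
For $G\ge1$, let
\[
\Delta(N,G)=\inf_\mu\ \sup_{\bm a:\,G(\bm a)\le G}\big[J(\mu,\bm a)-G(\bm a)\big].
\]
\end{defi}

Unless stated otherwise, constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{The Clock Policy}
\subsection{Construction}
Group the slots into frames of length $N$. Frame $k$ starts in slot $t_k=(k-1)N+1$. For each sensor the AP keeps a \emph{record} $w_n$, a \emph{target} $z_n$ and a \emph{clock} $c_n$, all initially zero. It also keeps a \emph{phase} $U_n$, uniform on $(0,1]$. All phases are drawn independently. The \emph{marks} of sensor $n$ are $U_n,U_n+1,U_n+2,\ldots$

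At the start of frame $k$, set
\begin{gather*}
v_k=\max_n w_n,\qquad x_k=t_k-v_k,\qquad d_{n,k}=v_k-w_n,\\
\bar x_k=\frac1k\sum_{j=1}^k x_j,\qquad \theta_k=\sqrt{2\bar x_k}.
\end{gather*}
We call $d_{n,k}$ the \emph{lag} of sensor $n$. The \emph{leader} is the lowest-indexed sensor with zero lag.

\begin{defi}[the clock policy $\mu_{\rm c}$]
In frame $k$:
\begin{enumerate}
\item A sensor with zero lag is due. For every other sensor, the clock advances from $c_n$ to $c_n+\rho_{n,k}$, where
\begin{equation}\label{eq:rho}
\rho_{n,k}=\frac{Nx_k}{\theta_kd_{n,k}} .
\end{equation}
That sensor is due if $(c_n,c_n+\rho_{n,k}]$ contains a mark.
\item In the $n$-th slot of the frame, the AP samples sensor $n$ if it is due. We call this a probe. Otherwise it samples the leader and does not use the report for scheduling.
\item At the end of the frame, each probe that reported a timestamp larger than $z_n$ is accepted, and $w_n$ is set to that timestamp. Then each sensor with an accepted probe is reset: $z_n\leftarrow v_{k+1}$, $c_n\leftarrow0$, and $U_n$ is redrawn. All other reports are discarded.
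\end{enumerate}
\end{defi}

The policy needs $O(N)$ arithmetic operations per frame. The frames between consecutive resets of a sensor form an \emph{epoch} of that sensor. At the start of every frame,
\[
w_n\le z_n\le v_k,\qquad w_n\le u_n^{t_k},\qquad x_k\ge g^{t_k}.
\]
Within an epoch the lag is nondecreasing. Reports are discarded for a reason: this keeps the speed of a clock independent of its phase throughout an epoch.

\subsection{Performance of the Clock Policy}
\begin{thm}[universal guarantee]\label{thm:clock}
The clock policy has the following properties.
\begin{enumerate}
\item For every age pattern, every realization of the phases, and every $T$ divisible by $N$,
\begin{equation}\label{eq:path}
J_T\le G_T+5N\sqrt{G_T}+20N^2 .
\end{equation}
\item For every fixed pattern with genie age $G$,
\begin{equation}\label{eq:sharp}
J(\mu_{\rm c},\bm a)\le G+\sqrt2\,(N-1)\sqrt G+40N^2 .
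\end{equation}
\end{enumerate}
\end{thm}

The proof splits the excess into a cost of probing and a cost of missing fresh data, and bounds each separately. Fix $T=NK$ and cut all epochs at frame $K$. Sensor $n$ is \emph{ahead} in frame $k$ if $u_n^{t_k}>v_k$. It is \emph{missed} if it is ahead but not due. Put
\[
P=\sum_{k\le K}\ \sum_{n\text{ due}}d_{n,k},\qquad
\Lambda=\sum_{k\le K}\ \sum_{n\text{ missed}}Nx_k .
\]

\begin{lem}[decomposition]\label{lem:dec}
On every sample path,
\begin{gather}
J_T\le \bar x_K+N/2+P/T,\label{eq:dec1}\\
G_T-N\le\bar x_K\le G_T+2N+\Lambda/T.\label{eq:dec2}
\end{gather}
\end{lem}

\begin{proof}
A sample of sensor $n$ in slot $t_k+i$ has age at most $x_k+i+d_{n,k}$. Summing gives \eqref{eq:dec1}. Throughout frame $k$ we have $g^t\le g^{t_k}+N\le x_k+N$, which gives the left side of \eqref{eq:dec2}.

Let $n$ be a freshest sensor in slot $t_k$. If it is not ahead, then $v_{k+1}\ge v_k\ge u_n^{t_k}$. If it is ahead and due, its report exceeds $v_k\ge z_n$ and is accepted, so again $v_{k+1}\ge u_n^{t_k}$. In both cases $x_{k+1}\le g^{t_k}+N$. Otherwise it is missed, and $x_{k+1}\le x_k+N$. Hence
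\[
\sum_{k\le K}x_k\le1+\sum_{k<K}(g^{t_k}+N)+\frac\Lambda N .
\]
Finally, $g^{t_1}=1$, and for $k\ge2$ the value $g^{t_k}$ is at most $N$ plus the average of $g^t$ over frame $k-1$. This gives the right side of \eqref{eq:dec2}.
\end{proof}

\begin{lem}[cost of probing]\label{lem:probe}
On every sample path,
\[
\frac PT\le\frac{N-1}{K}\sum_{k\le K}\frac{x_k}{\theta_k}+2N .
\]
\end{lem}

\begin{lem}[cost of missing]\label{lem:miss}
Let
\[
\Phi=\sum_{s=1}^T\max\{\theta_k: s/N\le k\le K\}.
\]
On every sample path, $\Lambda\le(N-1)\Phi$. For every fixed pattern, $\E\Lambda\le\frac12(N-1)\E\Phi$.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:A}.

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
Let $X_k=k\bar x_k$ and $X_0=0$. Since $x_k/\sqrt{X_k}\le2(\sqrt{X_k}-\sqrt{X_{k-1}})$,
\[
\sum_{k\le K}\frac{x_k}{\theta_k}\le\sqrt{\frac K2}\sum_{k\le K}\frac{x_k}{\sqrt{X_k}}\le K\sqrt{2\bar x_K}.
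\]
For $s/N\le k\le K$ we have $\theta_k\le\sqrt{2\bar x_KT/s}$. Thus $\Phi\le2T\sqrt{2\bar x_K}$. By \eqref{eq:dec2} and Lemma~\ref{lem:miss},
\[
\bar x_K\le G_T+2N+2\sqrt2N\sqrt{\bar x_K}.
\]
Solving this quadratic inequality yields
\begin{equation}\label{eq:xbar}
\sqrt{\bar x_K}\le\sqrt{G_T+2N}+2\sqrt2N\le\sqrt{G_T}+4N .
\end{equation}
The three lemmas also give $J_T\le G_T+\frac92N+3\sqrt2N\sqrt{\bar x_K}$. Substituting \eqref{eq:xbar} proves \eqref{eq:path}.

For \eqref{eq:sharp}, horizons divisible by $N$ suffice, since $TJ_T$ is nondecreasing. If $G\le4N^2$, the claim follows from \eqref{eq:path}. Let $G>4N^2$. By \eqref{eq:dec2} and \eqref{eq:xbar}, there is a $k_1$, depending only on the pattern, such that
\[
\sqrt G-N\le\sqrt{\bar x_k}\le\sqrt G+5N\qquad(k\ge k_1).
\]
In the earlier frames $1\le x_k\le t_{k_1}$. Hence, uniformly in the phases as $K\to\infty$,
\begin{align*}
\frac{\Phi}{2T}&\le\frac{\sqrt G+5N}{\sqrt2}+o(1),\\
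\frac1K\sum_{k\le K}\frac{x_k}{\theta_k}&\le\frac{(\sqrt G+5N)^2}{\sqrt2(\sqrt G-N)}+o(1)\\
&\le\frac{\sqrt G+47N}{\sqrt2}+o(1).
\end{align*}
Now use the expectation bound of Lemma~\ref{lem:miss}:
\[
J(\mu_{\rm c},\bm a)\le G+\tfrac92N+(N-1)\frac{2\sqrt G+52N}{\sqrt2}.
\]
This implies \eqref{eq:sharp}.
\end{proof}

\section{Lower Bounds for All Policies}
Our main lower-bound tool compares a short block without refreshes to the blocks with exactly one refresh.

Suppose the sensors in a set $\mathcal R$ evolve independently. Each is refreshed to age $1$ with a probability that depends on its current age, and otherwise ages by one. The remaining sensors are deterministic. Consider the block of slots $t,\ldots,t+L-1$. Condition on all ages through slot $t$ and on the AP's randomness. Let $\omega_0$ be the event that no sensor of $\mathcal R$ is refreshed in slots $t+1,\ldots,t+L-1$. Let $\omega_{n,s}$ be the event that the only such refresh is of sensor $n$ in slot $s$.

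For $d,b\ge0$, define the nonnegative function
\[
\varphi_L(d,b)=\min_{j\in\{0,\ldots,L-1\}}\Big\{\frac{jd}L+\frac b2\Big(\frac L{j+1}-1\Big)\Big\}.
\]
The arithmetic--geometric mean inequality gives
\begin{equation}\label{eq:phi}
\varphi_L(d,b)\ge\sqrt{2bd}-d/L-b/2 .
\end{equation}

\begin{lem}[one-block bound]\label{lem:block}
Suppose that nonnegative numbers $\beta,y,d_n,r_n$ satisfy the following for all $n\in\mathcal R$ and $t<s<t+L$.
\begin{enumerate}
\item $\Pr(\omega_0)\ge\beta$ and $\Pr(\omega_{n,s})\ge\beta r_n$.
\item On $\omega_0$, sensor $n$ has excess at least $d_n$ throughout the block.
\item On $\omega_{n,s}$, every sensor other than $n$ has excess at least $y$ from slot $s$ to the end of the block.
\end{enumerate}
Then, for every policy, the conditional expected excess per slot of the block is at least
\[
\beta\sum_{n\in\mathcal R}\varphi_L(d_n,r_ny).
\]
\end{lem}

\begin{proof}
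On $\omega_0$ the policy follows a deterministic schedule. Suppose it samples sensor $n$ in $j$ of the slots $t+1,\ldots,t+L-1$. These samples contribute at least $\beta jd_n$ to the expected total excess.

The other slots form $j+1$ possibly empty runs, of lengths $\ell_0,\ldots,\ell_j$, with $\sum_i(\ell_i+1)=L$. On $\omega_{n,s}$ the AP sees the same reports as on $\omega_0$ until it first samples sensor $n$ at or after slot $s$. If $s$ lies in a run, the AP therefore incurs excess at least $y$ in every slot from $s$ to the end of that run. Summed over $s$, the events $\omega_{n,s}$ contribute at least
\[
\beta r_ny\sum_i\frac{\ell_i(\ell_i+1)}2\ge\frac{\beta r_ny}2\Big(\frac{L^2}{j+1}-L\Big).
\]
The events are disjoint, and on $\omega_0$ different sensors use different slots. We may therefore sum over $n$ and divide by $L$.
\end{proof}

\begin{thm}[the price of hidden ages]\label{thm:minimax}
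For all $N\ge2$ and $G\ge1$,
\[
\Delta(N,G)=\Theta\big(N\sqrt G+N^2\big).
\]
As $G/N^2\to\infty$, uniformly in $N$,
\[
\Delta(N,G)=\big(\sqrt2+o(1)\big)(N-1)\sqrt G .
\]
\end{thm}

\begin{proof}
The upper bounds follow from \eqref{eq:sharp}. For the lower bounds, see Appendix~\ref{app:B}.
\end{proof}

\begin{rem}
Suppose that the AP and the genie are instead charged $a^\kappa$ for age $a$, where $\kappa>1$. Then no guarantee in terms of $N$ and the genie's cost is possible. Take $N=2$, let sensor $1$ have age $\min\{t,\gamma\}$, and never refresh sensor $2$. A policy with finite average cost on this pattern samples sensor $2$ during $(D,2D]$ with probability at most $CD^{1-\kappa}$, for some $C$. Sum over dyadic intervals. For some $D$, with probability at least $1/2$, the policy never samples sensor $2$ after slot $D$. Now give sensor $2$ age $1$ in all slots after $D$. The genie's average cost is $1$, while the policy's is at least $\gamma^\kappa/2$, and $\gamma$ is arbitrary.
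\end{rem}

\section{The Optimum under Bernoulli Sensing}
We now return to the model of \cite{Shao}. Define
\[
G=\frac1{1-\prod_np_n},\qquad Q=\sum_nq_n,\qquad H=\frac1N\sum_n\frac1{q_n}.
\]
The minimum age is reset with probability $1/G$ in each slot, so $G$ is the genie age almost surely and $\E G_T\to G$. The mean sensor age $H$ is the performance of random sampling. From $\max_nq_n\le1/G\le Q\le-\ln(1-1/G)$ we get
\begin{equation}\label{eq:QG}
q_nG\le1,\qquad 1\le QG\le\frac G{G-1}.
\end{equation}

The averages $G_T$ are bounded in $L^2$. By \eqref{eq:path}, the costs $J_T$ of the clock policy are uniformly integrable. The reverse Fatou lemma then shows that $J(\mu_{\rm c})$ obeys the bounds of Theorem~\ref{thm:clock} in this model too, with $G$ in place of $G_T$.

\subsection{The Second-order Law}
Let $\varepsilon=H/G^{3/2}$ and $L=N\lceil\sqrt\varepsilon\,G/N\rceil$.

\begin{defi}[the square-root policy $\mu_{\rm s}$]
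Divide time into blocks of $L$ slots. In the $n$-th slot of a block, $n\le N$, probe sensor $n$ and let $\hat a_n$ be its age. Set
\begin{gather*}
\hat g=\min_n\hat a_n,\qquad \hat d_n=\hat a_n-\hat g,\qquad y=\hat g+L,\\
D_n=\hat d_n+N+QLy,\qquad \tau_n=\sqrt{\frac{2D_n}{q_ny}} .
\end{gather*}
Until the block ends, probe sensor $n$ again every $N\lceil\tau_n/N\rceil$ slots. In all other slots, sample the sensor that has reported the newest timestamp in the probes of this block.
\end{defi}

Probes of different sensors have different residues modulo $N$, so they never collide. Up to lower-order terms, sensor $n$ is checked every $\sqrt{2\hat d_n/(q_n\hat g)}$ slots.

\begin{thm}[second-order optimum]\label{thm:second}
For Bernoulli sensing with $\varepsilon\le1/4$, both $J^*$ and $J(\mu_{\rm s})$ equal
\[
G+\frac\pi{\sqrt8}(N-1)\sqrt G\,\big(1+O(\varepsilon^{1/4})\big).
\]
\end{thm}

\begin{proof}
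See Appendix~\ref{app:C}.
\end{proof}

The regime $\varepsilon\to0$ includes every fixed network whose probabilities $q_n$ are scaled to zero by a common factor. It also includes $N$ identical sensors with $N^3q\to0$. Appendix~\ref{app:C} shows that $N\le2\varepsilon\sqrt G$, so \eqref{eq:sharp} gives
\[
\frac{J(\mu_{\rm c})-G}{J^*-G}\le\frac4\pi+o(1)\qquad(\varepsilon\to0).
\]

\subsection{When the Genie Can Be Matched}
The next theorem allows arbitrarily poor sensors. Order the sensors so that $q_1\ge\cdots\ge q_N$, and put
\[
S=\sum_{n=2}^N\min\{q_nG^2,\sqrt G\}.
\]
Up to constants, the two terms in the minimum are the costs of ignoring sensor $n$ and of tracking it.

\begin{thm}[order of the excess]\label{thm:criterion}
For Bernoulli sensing with $G\ge4$, we have $J^*-G\ge S/288$. If in addition $S\le G/2$, then $J^*-G\le55S$. The upper bound is achieved using only sensor $1$ and the sensors with $q_n\ge G^{-3/2}$.
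\end{thm}

\begin{proof}
See Appendix~\ref{app:D}.
\end{proof}

\begin{cor}\label{cor:free}
Along any sequence of Bernoulli networks with $G\ge4$, we have $J^*/G\to1$ if and only if $S/G\to0$. For identical sensors, this condition is $N^3q\to0$.
\end{cor}

\begin{proof}
The first claim is immediate from Theorem~\ref{thm:criterion}. For identical sensors, \eqref{eq:QG} gives $1\le NqG\le4/3$. Thus $(N-1)qG\ge1/2$, so $S/G\to0$ exactly when $N/\sqrt G\to0$, that is, when $N^3q\to0$.
\end{proof}

\section{Comparison with the Greedy Policy}
The greedy policy $\mu'$ of \cite{Shao} samples a sensor with the smallest conditional expected age. With identical sensors, it improves on a single sensor by at most a constant factor, however large $N$ is.

\begin{prop}\label{prop:greedy}
For $N$ identical Bernoulli sensors with success probability $q$, and any tie-breaking rule,
\[
J(\mu')\ge\frac{e-2}{(e-1)q}>\frac{0.418}{q}.
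\]
Hence $J(\mu')/J^*\ge(0.418-o(1))N$ as $N^3q\to0$.
\end{prop}

\begin{proof}
Let $p=1-q$. A sensor that reported age $j$ exactly $i$ slots ago has expected age $1/q+p^i(j-1/q)$; this is the untruncated form of the formula in \cite{Shao}. The initial state counts as a report of age $1$. Call a sensor good if its last report was below $1/q$. Greedy samples a good sensor whenever there is one.

The number of good sensors can therefore increase only from zero to one. If positive, it decreases in any slot in which all ages are at least $1/q$. Such slots recur almost surely, so eventually at most one sensor is good. From then on, a sample of age $j<1/q$ is followed by a sample of the same sensor, which has age $j+1$ with probability $p$.

Let $m=\lceil1/q\rceil$. Let $(f_1,\ldots,f_m)$ be any limit point of the expected empirical distribution of $\min\{a_{n^t}^t,m\}$. Then $f_{j+1}\ge pf_j$ for $j<m$, so $f_j/p^j$ is nondecreasing. By Chebyshev's association inequality, the mean of $f$ is at least the mean of the distribution proportional to $p^j$ on $\{1,\ldots,m\}$. The latter is
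\[
\frac1q-\frac m{p^{-m}-1}\ge\frac1q-\frac m{e^{qm}-1}\ge\frac1q-\frac1{(e-1)q}.
\]
This proves the first claim. As $N^3q\to0$, Corollary~\ref{cor:free} and \eqref{eq:QG} give $J^*\sim G\sim1/(Nq)$.
\end{proof}

As a numerical illustration of the bounds, take $N=4$ and $q=10^{-4}$. The genie age is about $2500$, and the clock policy achieves at most $3353$. Greedy achieves at least $4180$, and random sampling achieves $10^4$.

\section{Conclusion}
This paper measured the cost of partial observability in minimum-age scheduling. For arbitrary age patterns with genie age at most $G$, the minimax cost is $\Theta(N\sqrt G+N^2)$, with leading constant $\sqrt2$ when $G/N^2\to\infty$. A single policy attains both bounds without knowing anything about the sensors. For Bernoulli sensing with mean sensor age $o(G^{3/2})$, the exact constant is $\pi/\sqrt8$, so knowledge of the model reduces the second-order term by only the factor $\pi/4$.

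The exact constants are asymptotic. We have not determined the optimal policy of a fixed Bernoulli network, nor the exact value of $\Delta(N,G)$ when $N$ is of order $\sqrt G$ or larger.

\appendices

\section{}\label{app:A}
This appendix proves Lemmas~\ref{lem:probe} and~\ref{lem:miss}. All epochs are cut at frame $K$.

\subsection{The Cost of Probing}
Fix an epoch of sensor $n$. Consider a probe in frame $k$ that has positive lag and is not the last probe of the epoch. Let $m$ be the last mark passed in frame $k$. The next probe is triggered by the mark $m+1$. Thus the clock traverses $(m,m+1]$ within the epoch, in frames whose lag is at least $d_{n,k}$.

These unit intervals are disjoint for different probes. By \eqref{eq:rho}, the lags of all such probes sum to at most
\[
\sum_k\rho_{n,k}d_{n,k}=\sum_k\frac{Nx_k}{\theta_k},
\]
where the sums run over the frames of the epoch with positive lag. At most $N-1$ sensors have positive lag in any frame. The total over all sensors and epochs is therefore at most $N(N-1)\sum_{k\le K}x_k/\theta_k$.

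It remains to count the last probe of each epoch. Let $z^{(1)},\ldots,z^{(I)}$ be the successive targets of sensor $n$, and put $z^{(0)}=0$ and $z^{(I+1)}=v_K$. During epoch $i$ we have $w_n\ge z^{(i-1)}$ and $v_k\le z^{(i+1)}$. The last probes of sensor $n$ thus have total lag at most
\[
\sum_{i=1}^I\big(z^{(i+1)}-z^{(i-1)}\big)\le2T .
\]
Summing over $n$ and dividing by $T=NK$ proves Lemma~\ref{lem:probe}.

\subsection{The Cost of Missing}
For an epoch $e$ of sensor $n$, let $\Lambda_e$ be its contribution to $\Lambda$. Define
\[
M_e=\max\{\theta_kd_{n,k}: k\in e,\ n\text{ is ahead in frame }k\},
\]
with $M_e=0$ if the set is empty. Lemma~\ref{lem:miss} follows from three claims.

\emph{Claim 1: $\sum_eM_e\le(N-1)\Phi$, summed over the epochs of all sensors.}

For each epoch with $M_e>0$, choose a maximizing frame $k$. Assign to the epoch the $d_{n,k}$ integers in $(w_n,v_k]$. Each such integer $s$ satisfies $1\le s\le v_k\le Nk$. Hence $M_e$ is at most the sum of the terms of $\Phi$ indexed by these integers.

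If the epoch ends, the report that ends it is at least $u_n^{t_k}>v_k$. The intervals assigned to different epochs of one sensor are therefore disjoint. Now fix an assigned integer $s$, and let $j$ be the first frame with $v_j\ge s$. Before frame $j$ we have $v_k<s$. From frame $j$ on, the leader of frame $j$ has record at least $s$. So $s$ is never assigned to that sensor. Each $s$ is thus assigned at most $N-1$ times, which proves the claim.

\emph{Claim 2: $\Lambda_e\le M_e$.}

Once sensor $n$ is ahead, its timestamp exceeds its target, so its next probe ends the epoch. There is therefore no probe from the first missed frame of the epoch to the last one. The clock passes no mark in these frames and advances by at most $1$. Since $Nx_k=\theta_kd_{n,k}\rho_{n,k}\le M_e\rho_{n,k}$ in every missed frame, the claim follows.

\emph{Claim 3: $\E\Lambda_e\le\frac12\E M_e$ for a fixed pattern.}

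Here $e$ is the $i$-th epoch of sensor $n$ for fixed $n$ and $i$, and both variables are zero if that epoch does not start by frame $K$. Draw all phases in advance, and condition on all of them except the phase $U$ of this epoch. The first frame $k_0$ of the epoch, its record $w_n$ and its target $z_n$ are then fixed.

Consider an auxiliary run in which no report of sensor $n$ is accepted from frame $k_0$ on. In this run, $U$ affects only which sensor is sampled in the $n$-th slot of each frame, and the report of that slot is never used. Hence $v_k$, $x_k$, $\theta_k$, $d_{n,k}$ and $\rho_{n,k}$ do not depend on $U$. The actual run has the same values in every frame of the epoch. We use the auxiliary values below.

Let $k^\circ$ be the first frame $k\ge k_0$ with $u_n^{t_k+n-1}>z_n$. It does not depend on $U$, and the epoch ends with the first probe in or after frame $k^\circ$. Let
\[
F=\{k\in[k_0,K]:u_n^{t_k}>v_k\}.
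\]
Since $v_k\ge z_n$, every $k\in F$ satisfies $k\ge k^\circ$. If $F$ is empty or $d_{n,k^\circ}=0$, there is no miss and we are done.

Otherwise put $\sigma_k=\sum_{j=k^\circ}^k\rho_{n,j}$, with $\sigma_{k^\circ-1}=0$. Let $V$ be the distance from the clock value at the start of frame $k^\circ$ to the next larger mark. That clock value does not depend on $U$, so $V$ is uniform on $(0,1]$. A frame $k\in F$ belongs to the epoch if and only if $V>\sigma_{k-1}$. It is a missed frame of the epoch if and only if $V>\sigma_k$. With $F_y=\{k\in F:\theta_kd_{n,k}>y\}$, we obtain
\[
\E\Lambda_e=\int_0^\infty\sum_{k\in F_y}\rho_{n,k}(1-\sigma_k)^+\,dy .
\]
If $F_y$ is nonempty and $j$ is its first element, the integrand is at most
\begin{align*}
\int_{\sigma_{j-1}}^\infty(1-r)^+dr&\le\tfrac12(1-\sigma_{j-1})^+\\
&=\tfrac12\Pr(M_e>y).
\end{align*}
Integrating over $y$ and removing the conditioning proves the claim.

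\section{}\label{app:B}
This appendix proves the lower bounds of Theorem~\ref{thm:minimax}. We construct random patterns whose genie age is almost surely at most $G$ and whose ages have second moments bounded in $t$. For any policy, the variables $\E[J_T-G_T\mid\bm a]$ are then uniformly integrable. By the reverse Fatou lemma,
\[
\E\big[J(\mu,\bm a)-G(\bm a)\big]\ge\limsup_{T\to\infty}\E[J_T-G_T].
\]
It therefore suffices to bound the expected excess per slot on these random patterns.

\subsection{The Leading Constant}
Let $R=\sqrt G/N\to\infty$. All $o(1)$ terms below are bounded by functions of $R$ alone. Set
\[
\gamma=\lfloor G\rfloor,\quad A=N\gamma,\quad B=\lceil R^{1/4}\rceil A,\quad L=\lceil\gamma R^{-1/4}\rceil .
\]
Then $L/\gamma\to0$. Sensor $1$ has a constant delay, with age $\min\{t,\gamma\}$. The sensors in $\mathcal R=\{2,\ldots,N\}$ are independent. At age $a$, each is refreshed with probability
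\[
h(a)=\begin{cases}0,&a<A,\\ 1/(a+1),&A\le a<B,\\ 1,&a=B.\end{cases}
\]
These finite chains are irreducible and aperiodic. Hence the genie age exists almost surely and is at most $\gamma$. The stationary probability of age $a\le B$ is $\min\{1,A/a\}/Z$, where
\[
Z=A+A\sum_{a=A+1}^B\frac1a,\qquad\text{so that}\quad \frac ZA\to\infty .
\]

Divide time into blocks of length $L$. The ages at the start $t$ of a block converge in law to the stationary law, which we use from now on. Let $\mathcal E$ be the event that $\gamma\le a_n^t\le B-L$ for all $n\in\mathcal R$. Then
\[
\Pr(\mathcal E^c)\le N(\gamma+L)/Z\le2A/Z=o(1).
\]

On $\mathcal E$, Lemma~\ref{lem:block} applies with
\begin{gather*}
\beta=1-\frac{NL}A=1-\frac L\gamma,\qquad y=\gamma-L,\\
d_n=a_n^t-\gamma,\qquad r_n=\frac{\bm 1\{a_n^t\ge A\}}{a_n^t+L}.
\end{gather*}
Indeed, every refresh probability in the block is at most $1/A$, which gives $\Pr(\omega_0)\ge\beta$. A refreshed sensor cannot be refreshed again in the block, so
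\[
\Pr(\omega_{n,s})\ge\Pr(\omega_0)\,h(a_n^t+s-t-1)\ge\beta r_n .
\]
On $\omega_0$ the minimum age is $\gamma$. On $\omega_{n,s}$, from slot $s$ on, sensor $n$ has age at most $L$ and all others have age at least $\gamma$.

For each $n$ we have $\Pr(a_n^t<\sqrt{AZ})\le\sqrt{A/Z}=o(1)$. When $a_n^t\ge\sqrt{AZ}$, we have $\gamma/a_n^t=o(1)$ and hence $r_nd_n=1-o(1)$. Moreover,
\[
d_n/L\le B/L\le2NR^{1/2}=o(\sqrt G),\qquad r_ny\le1 .
\]
By \eqref{eq:phi}, each sensor of $\mathcal R$ contributes at least $(1-o(1))\sqrt{2G}$ with probability $1-o(1)$. Its contribution is nonnegative otherwise. Thus
\begin{equation}\label{eq:lb1}
\Delta(N,G)\ge\big(\sqrt2-o(1)\big)(N-1)\sqrt G .
\end{equation}

\subsection{The Quadratic Term}
Divide time into rounds of $\ell$ slots. In each round, an independent uniformly chosen sensor is \emph{live} and has age $1$ throughout. The timestamps of the other sensors are frozen. Then $g^t=1$ for all $t$, and the ages have geometric tails.

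If $N\le3$, take $\ell=1$. In each slot after the first, the AP misses the live sensor with probability at least $1/2$. Its expected excess is at least $1/2\ge N^2/70$.

If $N\ge4$, take $\ell=N^2$. Consider a round after the first $N$ rounds, and condition on the past and on the AP's randomness. Different sensors were last live in different rounds, or never. So the $j$-th youngest sensor enters the round with age at least $(j-1)\ell$. Let $\mathcal O$ be the set of the $\lfloor N/2\rfloor$ oldest sensors. A member of $\mathcal O$ that is not live has excess at least $N\ell/2$ throughout the round. Any sensor that is not live has excess at least $i$ in the $i$-th slot.

Until it finds the live sensor, the AP follows the deterministic schedule that it would follow if all timestamps were frozen. Let $\mathcal O'$ consist of the first $\lfloor N/4\rfloor$ distinct members of $\mathcal O$ in this schedule, or of all that appear if there are fewer. The live sensor lies in $\mathcal O\setminus\mathcal O'$ with probability at least
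\[
\frac{\lfloor N/2\rfloor-\lfloor N/4\rfloor}{N}\ge\frac15 .
\]
On this event there are two cases.
\begin{enumerate}
\item If $|\mathcal O'|=\lfloor N/4\rfloor\ge N/7$, the AP samples every member of $\mathcal O'$. Its total excess is at least $N^2\ell/14$.
\item Otherwise it never samples the live sensor. Its total excess is at least $\ell^2/2=N^2\ell/2$.
\end{enumerate}
Hence, for all $N\ge2$ and $G\ge1$,
\begin{equation}\label{eq:lb2}
\Delta(N,G)\ge\Delta(N,1)\ge N^2/70 .
\end{equation}

Use \eqref{eq:lb1} when $\sqrt G/N$ exceeds a large absolute constant, and \eqref{eq:lb2} otherwise. This gives a lower bound of order $N\sqrt G+N^2$ and completes the proof.

\section{}\label{app:C}
This appendix proves Theorem~\ref{thm:second}.

\subsection{The Stationary Ages}
The age of sensor $n$ in slot $t$ is distributed as $\min\{a_n,t\}$, where the $a_n$ are independent and geometric on $\{1,2,\ldots\}$ with means $1/q_n$. Every function of the ages that we average grows at most linearly. By dominated convergence, long-run averages may be computed with the $a_n$.

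Put $g=\min_na_n$ and $d_n=a_n-g$. Read the Bernoulli trials backward until the first slot that contains a refresh. This shows that $g$ is geometric with mean $G$ and is independent of $d_n$. Also, $d_n=0$ with probability $q_nG$, and otherwise $d_n$ is geometric with mean $1/q_n$.

A geometric variable $Y$ with mean $1/q$ satisfies
\begin{equation}\label{eq:sqrtgeo}
\frac{\sqrt\pi}{2\sqrt q}\le\E\sqrt Y\le\frac{\sqrt\pi}{2\sqrt q}+1 .
\end{equation}
To see this, let $X$ be the sum of $Y$ independent unit exponentials. Then $X$ is exponential with mean $1/q$, so $\E\sqrt X=\sqrt\pi/(2\sqrt q)$. Since $\E[X\mid Y]=Y$, Jensen's inequality gives the lower bound. Since $1-q\le e^{-q}$, the variable $Y$ is stochastically dominated by $X+1$, which gives the upper bound.

Now assume $\varepsilon\le1/4$. By \eqref{eq:QG}, $H\ge G$, so $G\ge\varepsilon^{-2}\ge16$ and $Q\le2/G$. Also $H\ge N/Q\ge NG/2$. Consequently
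\begin{equation}\label{eq:scales}
N\le2\varepsilon\sqrt G,\qquad 4N\le\sqrt\varepsilon\,G\le L\le\tfrac54\sqrt\varepsilon\,G .
\end{equation}
In particular $L<G$ and $NH/L\le N\sqrt{\varepsilon G}$.

By \eqref{eq:QG}, $\sum_n(1-q_nG)=N-1+O(1/G)$. Independence and \eqref{eq:sqrtgeo} then give
\begin{align}
W&:=\sum_n\E\sqrt{2q_ngd_n}\nonumber\\
&=\frac\pi{\sqrt8}(N-1)\sqrt G\,\big(1+O(G^{-1/2})\big).\label{eq:W}
\end{align}

\subsection{The Lower Bound}
Apply Lemma~\ref{lem:block} with all sensors in $\mathcal R$. We have $\Pr(\omega_0)=(1-1/G)^{L-1}$ and $\Pr(\omega_{n,s})=\Pr(\omega_0)q_n/p_n$. On $\omega_0$, the excess of sensor $n$ stays at $a_n^t-g^t$. On $\omega_{n,s}$, from slot $s$ on, every other sensor has excess at least $g^t+s-t-1\ge g^t$. Averaging over blocks gives
\begin{equation}\label{eq:bernlb}
J^*-G\ge\Big(1-\frac1G\Big)^{L-1}\sum_n\E\,\varphi_L(d_n,q_ng).
\end{equation}
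This holds for every Bernoulli network and every block length. For our choice of $L$, \eqref{eq:phi} and \eqref{eq:scales} yield
\begin{align*}
J^*-G&\ge\Big(1-\frac LG\Big)\Big(W-\frac{NH}L-\frac{QG}2\Big)\\
&\ge W-O\big(N\sqrt{\varepsilon G}\big).
\end{align*}

\subsection{The Square-root Policy}
Consider the block $t_0+1,\ldots,t_0+L$ and condition on the initial reports $\hat a_n$. These reports are independent, and their limiting law is that of the $a_n$. The trials of sensor $n$ after slot $t_0+n$ are independent of them.

Let $\hat u_n=t_0+n-\hat a_n$ and $\hat u=\max_n\hat u_n$. Then $t_0+1-\hat g\le\hat u\le t_0+N-\hat g$. For every slot $t$ of the block,
\[
\hat u-\hat u_n\le\hat d_n+N,\qquad \max_mu_m^t-\hat u\le y .
\]
We bound the excess in three kinds of slots.
\begin{enumerate}
\item The first $N$ slots have total excess at most $\sum_n\hat a_n$.
\item A later probe of sensor $n$ has excess at most $\max_mu_m^t-\hat u_n$. The maximum exceeds $\hat u$ only if some sensor has been refreshed since its first probe. This has probability at most $QL$. The expected excess is therefore at most $D_n$, and there are at most $L/\tau_n$ such probes.
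\item In any other slot $t$, the excess is at most $y$. It is zero unless some sensor has been refreshed since its latest probe. That event has probability at most $\sum_nq_ne_n(t)$, where $e_n(t)$ is the time since the latest probe of sensor $n$. The probes are periodic with period at most $\tau_n+N$, so $\sum_te_n(t)\le L(\tau_n+N)/2$.
\end{enumerate}
Since $D_n/\tau_n+q_ny\tau_n/2=\sqrt{2q_nyD_n}$, we obtain
\[
J(\mu_{\rm s})-G\le\frac{NH}L+\sum_n\E\sqrt{2q_nyD_n}+\frac{NQ\,\E y}2 .
\]

By subadditivity of the square root,
\begin{align*}
\sqrt{2q_nyD_n}\le{}&\sqrt{2q_n\hat g\hat d_n}+\sqrt{2Lq_n\hat d_n}\\
&+\sqrt{q_n}\big(\sqrt{2Ny}+y\sqrt{2QL}\big).
\end{align*}
We have $\E y\le2G$, $\E[q_n\hat d_n]\le1$ and $\sum_n\sqrt{q_n}\le\sqrt{2N/G}$. After taking expectations and summing over $n$, the four terms are $W$, $O(N\sqrt L)$, $O(N)$ and $O(\sqrt{NL})$. By \eqref{eq:scales},
\[
J(\mu_{\rm s})-G\le W+O\big(\varepsilon^{1/4}N\sqrt G\big).
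\]
Together with the lower bound, \eqref{eq:W} and $J^*\le J(\mu_{\rm s})$, this proves the theorem.

\section{}\label{app:D}
This appendix proves Theorem~\ref{thm:criterion}.

For the lower bound, use \eqref{eq:bernlb} with $L=\lceil G\rceil\ge4$. The prefactor is at least $(1-1/G)^G\ge1/4$. For $n\ge2$, \eqref{eq:QG} gives $q_nG\le QG/2\le2/3$, so $\Pr(d_n>0)\ge1/3$. A geometric variable is at least half its mean with probability at least $1/2$. Hence, with probability at least $1/12$,
\[
d_n\ge\frac1{2q_n}\qquad\text{and}\qquad b:=q_ng\ge\frac{q_nG}2 .
\]
On this event, consider the term indexed by $j$ in $\varphi_L(d_n,b)$.
\begin{enumerate}
\item If $j=0$, it equals $b(L-1)/2\ge3q_nG^2/16$.
\item If $j+1>L/2$, then $j\ge L/4$. The term is at least $1/(8q_n)\ge G/8\ge\sqrt G/4$.
\item Otherwise $L/(j+1)-1\ge L/(4j)$. The term is at least $jd_n/L+bL/(8j)\ge\sqrt{bd_n/2}\ge\sqrt{G/8}$.
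\end{enumerate}
Thus $\varphi_L(d_n,b)\ge\frac16\min\{q_nG^2,\sqrt G\}$ on this event. Summing over $n\ge2$ gives $J^*-G\ge S/288$.

For the upper bound, keep sensor $1$ and all sensors with $q_n\ge G^{-3/2}$. Let $m$ be their number and $G'$ their genie age. Let $Q'$ be the sum of $q_n$ over the other sensors. Then
\[
S=(m-1)\sqrt G+Q'G^2 .
\]
The union bound gives $1/G\le1/G'+Q'$. Since $Q'G\le S/G\le1/2$,
\[
G'\le\frac G{1-Q'G}\le G+2Q'G^2\le2G .
\]
If $m=1$, always sampling sensor $1$ achieves $G'\le G+2S$. If $m\ge2$, then $m\le2(m-1)\le\sqrt G$. By \eqref{eq:path} and Jensen's inequality, the clock policy on the retained sensors achieves at most
\begin{align*}
G'+5m\sqrt{G'}+20m^2&\le G+2Q'G^2+55(m-1)\sqrt G\\
&\le G+55S .
\end{align*}

\end{document}
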